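# Optimal Readout of a Relaxing Qubit Register using Feedback Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the readout of $n$ continuously measured qubits that relax at a mean flip rate $\Gamma$, while each detector acquires information at rate $C$. There are no ancillas, and the control unitaries are ideal and instantaneous. In the limit $\Gamma/C\to0$ with $n\gg\ln(C/\Gamma)$, we find the least probability of misreading the register, over all unitary feedback protocols, to within a factor tending to one. For $n\ge C/\Gamma$ it is $\min\{1,(\Gamma/C)\ln n\}$. Control thus raises the size of the largest readable register from $O(C/\Gamma)$ to $\exp[(1+o(1))C/\Gamma]$, and no protocol does better. The least error per qubit, optimized over $n$, is $\exp[-(1+o(1))C/\Gamma]$. An open-loop algorithm with $O(\log n)$ CNOT circuits and polynomial-time decoding attains the optimal register error up to a constant factor.

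---

Unitary control applied during a continuous measurement can make the measurement faster [1]. Combes, Wiseman and Jacobs [2] showed that this remains true when the aim is to learn the initial preparation. For a register of $n$ separately monitored qubits, permuting the basis states by feedback improves the long-time measurement rate by a factor of order $n$. Random open-loop permutations [3] and a scheme with linear memory [4] give the same scaling. These results assume that the qubits do not decay, and for large $n$ the speed-up may be approached only at extremely small infidelities [4]. In practice, a main reason to measure quickly is that the qubits relax while they are being read [5]. The usual circuit-based remedy is to copy each qubit onto fresh ancillas [6,7], but a register filled with unknown data has none.

Here we show that, with ideal gates, a relaxing register can be protected by its own measurement, and we find the limit of this protection when relaxation is slow. In a large register the error probability grows only as $\ln n$. It reaches one at a sharp threshold, where $n$ is exponentially large in the ratio of the measurement rate to the relaxation rate. Our algorithms only permute basis states, while our bounds hold for arbitrary unitary feedback, so coherent control offers no advantage at leading order. Transitions in the learnability of an initial state have been studied for given monitored dynamics [8]. The threshold found here is an optimum over all controls.

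The register obeys the stochastic master equation (SME) [2,9]

$$
d\rho=\sum_{r=1}^n\Big\{(2\kappa+\Gamma_\phi)\mathcal D[Z_r]+\Gamma_\downarrow\mathcal D[\sigma_r^-]+\Gamma_\uparrow\mathcal D[\sigma_r^+]\Big\}\rho\,dt+\sqrt{2\eta\kappa}\sum_{r=1}^n dW_r\,\mathcal H[Z_r]\rho. \tag{1}
$$

Here $\mathcal D[A]\rho=A\rho A^\dagger-\frac12\{A^\dagger A,\rho\}$, $\mathcal H[Z]\rho=Z\rho+\rho Z-2\langle Z\rangle\rho$ and $\sigma^\pm=(X\pm iY)/2$. The measurement strength is $\kappa$ and the efficiency is $0<\eta\le1$. We define

$$
C=4\eta\kappa,\qquad \Gamma=(\Gamma_\downarrow+\Gamma_\uparrow)/2>0,\qquad D=2^n .
$$

The records are $dy_r=\sqrt{2C}\langle Z_r\rangle dt+dW_r$.

The initial state is a basis state $|x\rangle$, with $x$ uniform in $\{\pm1\}^n$. A *protocol* applies instantaneous $n$-qubit unitaries at any finite set of times. These may depend on the past record and on random numbers. After a finite time it guesses $x$ from the record. Let $\epsilon^*$ be the infimum, over protocols, of the probability that the guess is wrong. Let $\epsilon_1^*$ be the infimum, over protocols and over $n$, of the mean fraction of wrong bits.

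Two facts underlie our algorithms. First, in a short time $t$ the detectors gain $nCt$ nats about $x$. They say little about any one qubit, but they rule out all except a fraction $e^{-nCt}$ of the strings, and the vacated strings can supply the redundancy of a code. (Weak biases are pooled in a similar way in algorithmic cooling [10].) Second, locating one flip uses about $\ln n$ nats of this redundancy, and flips arrive at rate $n\Gamma$. The observer therefore has a steady income, random expenses and no initial capital. The probability of ruin in that situation is the ratio of mean expenditure to income [11], here $(\Gamma/C)\ln n$.

To state the results, consider any sequence of parameters with

$$
\Gamma/C\to0,\qquad \ln(C/\Gamma)=o(n). \tag{2}
$$

Put $a=\ln n$, $b=\ln(C/\Gamma)$, and

$$
\Lambda=\begin{cases}a,&a\ge b,\\ (a+b)^2/(4b),&a\le b,\end{cases}\qquad \nu=\frac{\Gamma\Lambda}{C}. \tag{3}
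$$

**Theorem 1.** *In the limit (2),*

$$
\epsilon^*=(1+o(1))\min\{1,\nu\}. \tag{4}
$$

*This is attained by permutations of basis states, only one of which depends on the record. If $b=o(a)$, open-loop permutations suffice.*

**Theorem 2.** *As $\Gamma/C\to0$, $\ \epsilon_1^*=\exp[-(1+o(1))C/\Gamma]$.*

**Theorem 3.** *In the limit (2), error probability $O(\nu)$ is attained in time $O(1/C)$ by an open-loop protocol. It uses at most $\log_2n$ circuits of $O(n^2)$ CNOT gates each, and a decoder that runs in time polynomial in $n$.*

Throughout, $0<\delta<1/8$ is a constant that is sent to zero last, and implied constants may depend on it. With $\theta_*=\max\{0,(b-a)/(b+a)\}$ one checks that

$$
(1-\theta_*^2)\Lambda=a,\qquad(1+\theta_*)^2\Lambda\ge b,\qquad(1+\theta_*)\Lambda=a+\frac{\theta_*b}{1+\theta_*}, \tag{5}
$$

and that $(a+b)/4\le\Lambda\le\max\{a,b\}$. By passing to subsequences, it is enough to prove Theorem 1 when $\nu$ has a limit in $[0,\infty]$. If this limit is nonzero, then $b=o(a)$ and $\Lambda=a$.

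We begin with the case of no control. A qubit flips before time $1/C$ with probability of order $\Gamma/C$. The law of its record then has a constant overlap with that of a qubit prepared in the opposite state, so it is misread with probability $\Omega(\Gamma/C)$. The qubits are independent, so the whole register is read correctly with probability $\exp[-\Omega(n\Gamma/C)]$.

We turn next to the algorithms. Under permutation control, Eq. (1) describes a classical string whose bits flip independently and are observed in white noise. We call a time $1/(nC)$ a *slot*. For a period of $h$ slots, let $R_r$ be $\sqrt{2C}$ times the increment of $y_r$. Given the trajectory of the string, the $R_r$ are independent Gaussians. Each has variance $\tau=2h/n$, and mean $\tau$ times the time average of bit $r$.

The *scrambling algorithm* is as follows. Wait for $H$ slots, and call the string then present $z_0$. At the start of each of the next $N=\lceil n/\delta\rceil$ slots, apply an independent, uniformly random invertible affine map $A_k$ of $\mathbb F_2^n$. Let $z_k$ be the string at the end of slot $k$, and let $F_k$ be the sum over $j\le k$ of the Hamming distances between $z_j$ and $A_jz_{j-1}$. Each $A_jz_{j-1}$ is uniform and independent of the past. Hence $F_k$ has independent Binomial$(n,p)$ increments, where

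$$
p=\tfrac12\big(1-e^{-2\Gamma/(nC)}\big),\qquad np=(1+o(1))\Gamma/C.
$$

**Lemma 1.** *Assume (2) and $1\le H=o(n)$. For any starting string, $z_0$ can be recovered from the record and the maps $A_k$ with failure probability at most $P_{\rm ruin}+O(e^{-\delta H/8})$, where*

$$
P_{\rm ruin}=\Pr\big[(a+b+1)F_k>H/4+(1-4\delta)k\ \text{ for some }k\ge1\big]. \tag{6}
$$

*Proof.* We use the path comparison familiar from random trellis codes [12]. Let $\ell_k(z)=\sum_r(z_rR_r-\ln\cosh R_r)$, with $R$ taken from slot $k$, or from the waiting period if $k=0$. Then $\sum_ze^{\ell_k(z)}=D$. Let $q(z|z')=p^m(1-p)^{n-m}$ for strings at Hamming distance $m$. Give a path $v_0,\dots,v_k$ the scores

$$
s_k=\ell_0(v_0)+\sum_{j=1}^k\big[\ln q(v_j|A_jv_{j-1})+\ell_j(v_j)\big],\qquad s_k^-=s_k-\ell_k(v_k).
$$

The decoder outputs the first string of a path that maximizes $s_N$.

Consider the true path. In a period of $h$ slots, a qubit that does not flip contributes a factor $1-\delta(1-\delta)\tau/2+O(\tau^2)$ to the mean of $e^{-\delta\ell_k(z_k)}$. It flips with probability $o(\tau)$, and the factor is then bounded. For large $n$ the mean, given the past, is therefore at most $e^{-\delta(1-2\delta)h}$. By the maximal inequality for supermartingales, except with probability $e^{-\delta H/8}$,

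$$
\sum_{j=0}^k\ell_j(z_j)\ge 5H/8+(1-2\delta)k\quad\text{for all }k. \tag{7}
$$

For large $n$ we also have $\ln[(1-p)/p]\le a+b+1$ and $-n\ln(1-p)\le\delta$. So if (7) holds and ruin does not occur, the true path has $s_k^-\ge3H/8+\delta k-1$ for all $k\ge1$, and $s_N\ge3H/8+n$.

Now condition on the record and the true trajectory. The $A_k$ remain independent, and each is constrained only in its image of $z_{k-1}$. The affine group is doubly transitive, so any other string is sent to a uniformly random one of the remaining $D-1$ strings.

Let $w_k$ be the conditional mean of $\sum e^{s_k}$ over paths with $v_j\ne z_j$ for all $j\le k$. Since $q$ is doubly stochastic, the paths counted in $w_{k-1}$ deliver a mean weight $\sum e^{s_k^-}$ of at most $w_{k-1}/(D-1)$ to any given string. Hence $w_k\le w_{k-1}D/(D-1)$. As $w_0\le D$, we get $w_k\le2D$ for $k\le N$. The paths that first meet the true path at step $k$ then have mean weight $\sum e^{s_k^-}$ at most $3$.

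Suppose a maximizing path has $v_0\ne z_0$. If it first meets the true path at step $k$, its $s_k^-$ is at least the true one, since otherwise exchanging the initial segments would improve it. If it never meets the true path, its $s_N$ is at least the true one. By Markov's inequality these events have total probability at most

$$
\sum_{k\ge1}3e^{1-3H/8-\delta k}+2De^{-n-3H/8}=O(e^{-3H/8}).\qquad\blacksquare
$$

Suppose first that $b=o(a)$. Take $H=\lceil\sqrt{ab}\,\rceil$ and output the decoded $z_0$. A flip during the wait has probability at most $2H\Gamma/C=o(\nu)$, and $e^{-\delta H/8}=o(e^{-b})=o(\nu)$. Doob's inequality for the reversed martingale $F_k/k$ gives

$$
P_{\rm ruin}\le\frac{(a+b+1)np}{1-4\delta}=\frac{(1+o(1))\nu}{1-4\delta}.
$$

This proves the upper bound in (4) for this case.

For Theorem 2, take $n=\lfloor e^{(1-5\delta)C/\Gamma}\rfloor$ and $H=\lceil a^3\rceil$. Now $(a+b+1)np\to1-5\delta$, so $\exp\{\gamma[F_k-(1-4\delta)k/(a+b+1)]\}$ is a supermartingale for a small fixed $\gamma>0$. Thus $P_{\rm ruin}=e^{-\Omega(a^2)}$. Each bit of $z_0$ differs from that of $x$ with probability at most $2H\Gamma/(nC)$. Hence $\epsilon_1^*=O(a^3/n)$, which is the required upper bound.

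In the remaining case of Theorem 1 we have $\nu\to0$, and we use feedback once to surround the likely strings with very unlikely ones. First wait for $I=(1+\delta)\Lambda$ slots. Since $x$ is uniform, a flip occurs in this time with probability at most $(1+\delta)\nu$. We count that event as an error. Apart from it, the record coincides with that of a register without flips, for which $\tau=2I/n\to0$ and, in probability,

$$
x\cdot R=2I+o(I),\qquad\sum_rR_r^2=2I+o(I),\qquad\sum_rR_r^4=o(I).
$$

Put $\theta=(1-\delta/4)\theta_*$, and call $z$ *rejected* if $z\cdot R\le-2\theta I$. By (5), the true string is rejected with probability at most $e^{-(1+\theta)^2I}\le e^{-b}=o(\nu)$.

With probability tending to one, the fraction of rejected strings is at least $e^{-\theta^2I-o(I)}$. To see this, tilt the uniform law on $z$ by $e^{-\theta'z\cdot R}$, where $\theta'-\theta$ is any small positive constant. Then $z\cdot R$ has mean $-2\theta'I+o(I)$ and variance $O(I)$. The tilted law therefore concentrates on rejected strings at which its density is $e^{\theta'^2I+o(I)}$.

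On the other hand, the fraction of strings with $z\cdot R\ge x\cdot R$ is at most $e^{-x\cdot R}\prod_r\cosh R_r=e^{-I+o(I)}$. If $m$ strings are rejected, call the $\lfloor m/(2n)\rfloor$ unrejected strings with largest $z\cdot R$ *candidates*. By (5), $(1-\theta^2)I-a\ge\delta^2\Lambda/4$, so $x$ is a candidate with probability $1-o(1)$.

A shortened Hamming code has distance three and at least $D/(2n)$ words. The feedback permutation puts the candidates on codewords, and fills all their neighbors with rejected strings. We then run the scrambling algorithm with $H=\lceil8(a+b+1)/\delta\rceil$. If the decoded $z_0$ is adjacent to a codeword holding a candidate, we move it to that codeword. Finally we undo the permutation.

Provided $z_0$ is decoded correctly, this returns $x$ in two cases: $x$ is unrejected and no flip occurs in the $H$ slots, or $x$ is a candidate and one flip occurs. Since $H\Gamma/C=O(\nu)$, the other cases have probability $o(\nu)$. Ruin now requires $j\ge2$ flips within $2j(a+b+1)$ slots for some $j$, so

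$$
P_{\rm ruin}\le\sum_{j\ge2}\big[2e(a+b+1)np\big]^j=O(\nu^2).
$$

The total error is at most $(1+\delta+o(1))\nu$. This completes the upper bounds in Theorems 1 and 2.

We now show that no protocol does better, even if it creates superpositions and entanglement. Fix its random numbers. We use the linear SME [9], in which the last term of (1) is replaced by $\sqrt{C/2}\sum_r(Z_r\rho+\rho Z_r)dy_r$. Let $\rho_x(t)$ be its solution, controls included, starting from $|x\rangle\langle x|$. Write $\mathbb E$ for the mean under the law $Q$ in which $x$ is uniform and $y$ is an independent Wiener process. The physical law $P$ has density $L=\mathrm{Tr}\,\rho_x(t)$, and we put $\omega_x=\rho_x/L$.

The part of the protocol after time $t$ amounts to a POVM $\{\Pi_x(t)\}$ on the register, depending on the earlier record. Thus the error probability $\epsilon$ satisfies, for every $t$,

$$
1-\epsilon=\mathbb E\,\mathrm{Tr}[\Pi_x(t)\rho_x(t)],\qquad\mathbb E\,\mathrm{Tr}\,\Pi_x(t)=1. \tag{8}
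$$

Each preparation is therefore allotted one dimension on average. The next lemma says that a state which is visible to the detectors is spread by a flip over nearly $n$ times as many dimensions. Define

$$
\mathcal J\rho=\sum_r\big(\Gamma_\downarrow\sigma_r^-\rho\sigma_r^++\Gamma_\uparrow\sigma_r^+\rho\sigma_r^-\big),\qquad M=\frac1n\Big|\sum_rZ_r\Big|.
$$

**Lemma 2.** *Let $\omega$ be a state of $n\ge2$ qubits with rank $d$. Let $0\le T,T'\le1$ have traces at most $K$, where $K>0$. Put $\zeta=n^{-1}\sum_r\mathrm{Tr}[T'Z_r\omega Z_r]$ and $\vartheta=(K\|\omega\|\ln(2d)/n)^{1/5}$. Then*

$$
\mathrm{Tr}[(1-T)\mathcal J\omega]\ge n\Gamma\Big(\frac{1+\zeta}2-\mathrm{Tr}[M\omega]-16\vartheta\Big). \tag{9}
$$

*Proof.* Since $\mathrm{Tr}\,\mathcal J\omega\ge n\Gamma(1-\mathrm{Tr}[M\omega])$, it suffices to show, for either sign, that

$$
\zeta+\frac4n\sum_r\mathrm{Tr}[T\sigma_r^\pm\omega\sigma_r^\mp]\le1+32\vartheta. \tag{10}
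$$

The left side is at most $5$, so assume $\vartheta\le1/8$ and put $m=\lceil\vartheta n\rceil$. Let $\Psi$ purify $\omega$, with a reference system $E$ of dimension $d$.

We first apply the conditioning method of Ref. [13]. Measure $m+1$ distinct random qubits, each along a random axis $X$, $Y$ or $Z$, with outcomes $o_1,\dots,o_m,o'$. The chain rule for mutual information gives

$$
\sum_{k=0}^{m-1}I(o_{k+1}:o'E\,|\,o_1\dots o_k)=I(o_1\dots o_m:o'E)\le\ln(2d).
$$

Hence there are a set $S$ of fewer than $m$ qubits and a product measurement on $S$, with outcome $o$, such that for each $W\in\{X,Y,Z\}$

$$
\sum_{r\ne s}I_{rs}\le9n^2\ln(2d)/m,\qquad I_{rs}=I(W_r:W_sE\,|\,o).
$$

Here and below, $r$ and $s$ lie outside $S$.

Let $\hat W_r$ be the conditional mean of $W_r$ given $o$, regarded as an operator on $S$. These operators commute. They satisfy $\hat X_r^2+\hat Y_r^2+\hat Z_r^2\le1$, because for each $o$ they form a Bloch vector. Put

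$$
\xi_r^W=(W_r-\hat W_r)\Psi,\qquad G_{rs}=\mathrm{Tr}_{\rm register}|\xi_r^W\rangle\langle\xi_s^W|.
$$

Each $G_{rs}$ is a Hermitian operator on $E$. For $r\ne s$, measure $o$, $W_r$, $W_s$ and $G_{rs}$ jointly, and call the last outcome $g$. Then $\mathrm{Tr}\,G_{rs}^2$ is the mean of $(W_r-\hat W_r)(W_s-\hat W_s)g$. In this mean we may replace $W_r$ by its conditional mean given $(o,W_s,g)$. By Pinsker's inequality and data processing, the first factor then has mean square at most $2I_{rs}$. The second is at most $2$ in magnitude. The third has mean square at most $\|\omega\|\mathrm{Tr}\,G_{rs}^2$. The Cauchy–Schwarz inequality therefore gives

$$
\mathrm{Tr}\,G_{rs}^2\le8\|\omega\|I_{rs}.
$$

Also $\mathrm{Tr}\,G_{rr}^2\le\|G_{rr}\|\,\mathrm{Tr}\,G_{rr}\le4\|\omega\|$.

The operator $\Xi=\sum_r\mathrm{Tr}_E|\xi_r^W\rangle\langle\xi_r^W|$ has the same nonzero spectrum as the block matrix $(G_{rs})$. Hence $\mathrm{Tr}\,\Xi^2\le76n\|\omega\|\ln(2d)/\vartheta$, and

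$$
\sum_r\|T^{1/2}\xi_r^W\|^2=\mathrm{Tr}[T\Xi]\le\sqrt{K\,\mathrm{Tr}\,\Xi^2}\le9n\vartheta^2.
$$

The same bound holds for $T'$.

Consider the vector with components $T'^{1/2}Z_r\Psi$ and $T^{1/2}(X_r\pm iY_r)\Psi$, for $r\notin S$, and substitute $W_r\Psi=\hat W_r\Psi+\xi_r^W$. The part containing the $\hat W_r$ has squared norm at most $n$, by the Bloch inequality. The remainder has squared norm at most $45n\vartheta^2$. The qubits in $S$ add at most $5\vartheta$ to the left side of (10). That side is therefore at most $(1+\sqrt{45}\,\vartheta)^2+5\vartheta\le1+32\vartheta$. $\blacksquare$

We also need the evolution of the spectrum, on which the control unitaries have no direct effect. Let $\rho$ have eigenvalues $\lambda_i$ and eigenvectors $|i\rangle$, and put $J_{ij}=\langle j|\mathcal J(|i\rangle\langle i|)|j\rangle$. All row and column sums of $J$ are at most $2n\Gamma$. For smooth convex $f$, the drift of $\mathrm{Tr}f(\rho)$ under $Q$ is at most

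$$
\mathcal A_f=C\sum_{r,i,j}|\langle j|Z_r|i\rangle|^2\lambda_i\lambda_j\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}+\sum_{i,j}J_{ij}\lambda_i\big[f'(\lambda_j)-f'(\lambda_i)\big]. \tag{11}
$$

Indeed, the Itô term multiplies each divided difference by $C(\lambda_i+\lambda_j)^2/4$. The dephasing term multiplies it by $-(\kappa+\Gamma_\phi/2)(\lambda_i-\lambda_j)^2$, and $\kappa\ge C/4$.

Apply (11) with $f(\lambda)=\lambda^2$ to $\bar\rho=\sum_x\rho_x$, which starts at the identity. For $\Gamma\le C$ this gives $\mathbb E\,\mathrm{Tr}\,\bar\rho^{\,2}\le De^{3nCt}$. The projector onto $M>\gamma$ has rank at most $2De^{-n\gamma^2/2}$. So the Cauchy–Schwarz inequality gives

$$
\sup_{t\le t_1}\mathbb E\,\mathrm{Tr}[M\rho_x(t)]\to0\quad\text{whenever }n\to\infty\text{ and }Ct_1\to0. \tag{12}
$$

We can now prove the lower bound in (4) when $\nu\to0$. We may assume $\epsilon\le\nu$. Put $t_1=2\Lambda/(nC)$, and expand the evolution in the time of the first jump $\mathcal J$. The part of $\rho_x(t)$ that has already jumped has mean trace at most $2n\Gamma t$. Therefore

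$$
\epsilon\ge\mathbb E_P\int_0^{t_1}\mathrm{Tr}[(1-\Pi_x)\mathcal J\omega_x]\,dt-8\nu^2. \tag{13}
$$

Define

$$
\zeta_t=\frac1n\sum_r(\mathrm{Tr}[Z_r\omega_x])^2,\qquad I_t=nC\int_0^t\zeta_{t'}\,dt',\qquad s=nCt\ge I_t.
$$

Under $Q$, the process $\ln L+I_t$ is a martingale with quadratic variation $2I_t$. Under $P$ the same is true of $\ln L-I_t$. In particular, $\mathbb EL^{-\theta}\le e^{\theta(1+\theta)s}$ for $\theta\ge0$.

We claim that the event

$$
B_t=\{\mathrm{Tr}\,\Pi_x(t)>n/a,\ \ s+I_t\le2(1-\delta)\Lambda\}
$$

has $P(B_t)\to0$, uniformly in $t\le t_1$. Suppose instead that $P(B_t)$ is bounded below along a sequence. On $B_t$ we have $I_t\le\bar I=\min\{s,\,2(1-\delta)\Lambda-s\}$. Chebyshev's inequality for $\ln L-I_t$ then gives $Q(B_t)\ge e^{-\bar I-o(\Lambda)}$.

Let $h=(1-\mathrm{Tr}\,\Pi_x)_+$. By (8),

$$
\mathbb Eh=\mathbb E(\mathrm{Tr}\,\Pi_x-1)_+\ge e^{a-\bar I-o(\Lambda)},\qquad\mathbb E_Ph\le\epsilon\le e^{-b+o(\Lambda)}.
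$$

Since $0\le h\le1$, Hölder's inequality gives

$$
\mathbb Eh\le(\mathbb E_Ph)^{\theta_*/(1+\theta_*)}\,(\mathbb EL^{-\theta_*})^{1/(1+\theta_*)}.
$$

By (5), these bounds imply $\bar I+\theta_*s\ge(1+\theta_*)\Lambda-o(\Lambda)$. But $\bar I\le s$ and $\theta_*\le1$ give

$$
\bar I+\theta_*s\le(1+\theta_*)(\bar I+s)/2\le(1+\theta_*)(1-\delta)\Lambda.
$$

This contradiction proves the claim.

When $\mathrm{Tr}\,\Pi_x\le n/a$, apply Lemma 2 to each eigenvector $\psi$ of $\omega_x$, with $T=\Pi_x$ and $T'=|\psi\rangle\langle\psi|$. By convexity, the integrand in (13) is at least

$$
n\Gamma\big[(1+\zeta_t)/2-\mathrm{Tr}[M\omega_x]-16a^{-1/5}\big].
$$

Integrate until $(s+I_t)/2$ reaches $(1-\delta)\Lambda$, which happens before $t_1$. The first term gives exactly $(1-\delta)\nu$. By (12) and the claim, the corrections are $o(\nu)$. Hence $\epsilon\ge(1-\delta-o(1))\nu$.

When $\nu$ is not small, several flips matter, and we must follow the whole spectrum of $\rho_x$. The next lemma shows that its logarithmic eigenvalues fare no better than the capital in the ruin problem.

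**Lemma 3.** *Let $\alpha\to\infty$ with $C/\Gamma=O(\alpha)$. Fix a smooth nondecreasing $\varphi$ with $\varphi'$ and $\varphi''$ bounded. Put $f(\lambda)=\int_0^\lambda\varphi(\alpha^{-1}\ln\mu)\,d\mu$ and $g(u)=\varphi(u)-\varphi(u-1)$. Let $\rho\ge0$ have trace $w$ and eigenvalues $\lambda_i=e^{\alpha u_i}$. Assume that $\rho$ is invertible or that $\varphi$ vanishes near $-\infty$. Then for any $u_*\ge-\infty$ there are $\zeta_i\in[0,1]$ such that*

$$
\begin{aligned}
\frac{\mathcal A_f}{n\Gamma}\le{}&\frac C{\Gamma\alpha}\sum_i\lambda_i\zeta_i\varphi'(u_i)-\sum_{u_i\ge u_*}\lambda_i\frac{1+\zeta_i}2g(u_i)\\
&+O\Big(\mathrm{Tr}[M\rho]+w\alpha^{-1/2}+w^{4/5}\big(e^{\alpha-\sqrt\alpha}\,\mathcal S/n\big)^{1/5}\Big),
\end{aligned} \tag{14}
$$

*where $\mathcal S=\sum_{u_i\ge u_*}\lambda_i[\ln(w/\lambda_i)+2\sqrt\alpha]$.*

*Proof.* Put $\beta=\alpha^{-1/2}$ and

$$
\zeta_i=\frac1n\sum_r\sum_{j:\,|u_j-u_i|\le\beta}|\langle j|Z_r|i\rangle|^2.
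$$

The logarithmic mean is at least the geometric mean, so

$$
\lambda_i\lambda_j\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}\le\frac{\sqrt{\lambda_i\lambda_j}}\alpha\,\frac{\varphi(u_i)-\varphi(u_j)}{u_i-u_j}.
$$

If $|u_i-u_j|\le\beta$, use $\sqrt{\lambda_i\lambda_j}\le(\lambda_i+\lambda_j)/2$, and replace the last quotient by $\varphi'$ at either endpoint, with error $O(\beta)$. Otherwise use $\sqrt{\lambda_i\lambda_j}\le e^{-\sqrt\alpha/2}(\lambda_i+\lambda_j)$. This gives the first term of (14), with error $O(\beta w)$.

In the second sum of (11), a term with $u_j>u_i$ is $O(J_{ij}\lambda_j/\alpha)$. These terms total $O(n\Gamma w/\alpha)$. The other terms are nonpositive, so any of them may be dropped.

Divide $[u_*,\infty)$ into bins $[u,u+\beta)$. For each nonempty bin, let $\omega$ be the corresponding part of $\rho$, and let $d$ be its rank. Let $T'$ project onto the levels $u_j\ge u-\beta$, and let $T\ge T'$ project onto $u_j\ge u-1+2\beta$. Keep only the terms with $i$ in the bin and $j$ outside $T$. For these, $\varphi(u_j)-\varphi(u_i)\le-g(u)+O(\beta)$. Lemma 2, applied to $\omega/\mathrm{Tr}\,\omega$, now gives the second term of (14). The error is $O(\mathrm{Tr}[M\rho]+\beta w)$ plus a constant times

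$$
\sum_{\rm bins}(\mathrm{Tr}\,\omega)^{3/5}\big[\ln(2d)\,\mathrm{Tr}\,\omega\big]^{1/5}\big(\|\omega\|\,\mathrm{Tr}\,T/n\big)^{1/5}.
$$

Since $d\le we^{-\alpha u}$, we have $\sum_{\rm bins}\ln(2d)\,\mathrm{Tr}\,\omega\le\mathcal S$. Summing a geometric series gives

$$
\sum_{\rm bins}\|\omega\|\,\mathrm{Tr}\,T\le\sum_j\ \sum_{\text{bins: }u\le u_j+1-2\beta}e^{\alpha(u+\beta)}\le2we^{\alpha-\sqrt\alpha}.
$$

Hölder's inequality completes the proof. $\blacksquare$

Suppose now that $\lim\nu>0$, and fix $0<\nu_0<\min\{1,\lim\nu\}$. We take $\alpha=a$, so that $C/(\Gamma\alpha)=1/\nu$. For $\varphi$ we take a smoothed survival probability of the ruin problem [11], namely the distribution function of $V_1+\dots+V_k-V_0$. Here $k\ge0$ has probability $(1-\nu_0)\nu_0^k$, the variables $V_1,V_2,\dots$ are uniform on $[0,1]$, and $V_0$ has a smooth density supported in $[\delta,2\delta]$. All are independent. Then $\varphi$ vanishes below $-2\delta$ and tends to one. Conditioning on whether $k=0$ gives

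$$
\varphi(0)\le1-\nu_0+2\delta,\qquad\varphi'(u)=\nu_0g(u)>0\ \text{ for }u\ge-\delta. \tag{15}
$$

Ruin corresponds to an eigenvalue falling below $n^{-\delta}$. To make it permanent, let $\tilde\rho_x$ solve the linear SME with the extra term $-n\Gamma a\min(\tilde\rho_x,n^{-\delta})\,dt$. The coefficients are Lipschitz, so there is a unique solution. The extra term is minus an anticommutator of $\tilde\rho_x$ with a bounded positive operator, so $0\le\tilde\rho_x\le\rho_x$.

Fix a large constant $t_0$ and consider $t\le t_1=t_0/(n\Gamma)$. Since $\mathbb E\,\mathrm{Tr}\,\Pi_x=1$, the part removed contributes at most $t_0an^{-\delta}$ to the success probability. Thus

$$
1-\epsilon\le\mathbb E\,\mathrm{Tr}[\Pi_x(t)\tilde\rho_x(t)]+o(1). \tag{16}
$$

Apply Lemma 3 to $\tilde\rho_x$ with $u_*=-\delta$. The extra term adds at most $-a\sum_{u_i<-\delta}\lambda_i\varphi(u_i)$ to the right side of (14). Since $\varphi\ge0$, we have $\varphi'^2\le2\|\varphi''\|_\infty\varphi$. Hence $\varphi'/\nu\le a\varphi+O(1/a)$, and the levels below $-\delta$ contribute at most $O(w/a)$. By (15), each remaining level contributes at most $-c\lambda_ig(u_i)$, where $c=(1-\nu_0/\nu)/2$ is bounded away from zero.

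The error terms in (14) have mean $o(1)$. This follows from (12), Hölder's inequality, and the bound $\mathbb E\mathcal S\le\mathbb E_P(\ln L)_++\delta a+2\sqrt a=O(a)$. Writing $\mu(t)=\mathbb E\sum_{u_i\ge-\delta}\lambda_ig(u_i)$ and using $f(1)\le\varphi(0)$, we obtain

$$
\mathbb E\,\mathrm{Tr}f(\tilde\rho_x(t))+cn\Gamma\int_0^t\mu(t')\,dt'\le1-\nu_0+2\delta+o(1).
$$

In particular, $\mu(t)\le2/(ct_0)$ at some $t\le t_1$.

Choose $U>0$ with $\varphi(U)\ge1-\delta$, and split the spectrum at that time into the levels below $-\delta$, those in $[-\delta,U]$, and those above $U$. The first part contributes at most $n^{-\delta}$ to (16). On the last part, $f(\lambda)\ge(1-\delta-O(1/a))\lambda$. Therefore

$$
1-\epsilon\le\frac2{ct_0\min_{[-\delta,U]}g}+\frac{1-\nu_0+2\delta}{1-\delta}+o(1).
$$

Taking the limit (2), then $t_0\to\infty$, and then $\delta\to0$ gives $\liminf\epsilon\ge\nu_0$. This completes the proof of Theorem 1.

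The same lemma gives the lower bound in Theorem 2. Take a protocol with mean fraction $\epsilon_1$ of wrong bits, and put $\alpha=(1+\delta)C/\Gamma$ and $t_1=e^{-\alpha}/(2C)$. By running independent copies side by side, we may assume $n\ge e^{2\alpha}$. We may also assume $\rho_x$ invertible, by mixing an arbitrarily small multiple of the identity into the initial state. The estimates below do not depend on that multiple.

Let $\chi(t)=\mathbb E\,\mathrm{Tr}[\rho_x\ln\rho_x]=\mathbb E_P[\ln L-S(\omega_x)]$, where $S$ is the von Neumann entropy. Then $\chi+\ln D$ is the mean relative entropy of the record and register, given $x$, with respect to white noise and the completely mixed state. It therefore bounds their mutual information with $x$. Data processing and Fano's inequality give

$$
nh_2(\epsilon_1)\ge-\chi(t),
$$

where $h_2$ is the binary entropy.

If $\mathbb E_PS(\omega_x)>ne^{-\alpha}$ at some $t\le t_1$, then $-\chi(t)\ge ne^{-\alpha}/2$, because $\mathbb E_P\ln L\le nCt$. Otherwise, use Lemma 3 with $\varphi(u)=u$ and $u_*=-\infty$. Now $\mathbb E\mathcal S\le2ne^{-\alpha}$, so the error terms have mean $o(1)$. The main terms sum to at most $-w\delta/(2+2\delta)$. Since $f=(\lambda\ln\lambda-\lambda)/\alpha$ and $\chi(0)\le0$, integration gives $-\chi(t_1)\ge\delta ne^{-\alpha}/5$ for small $\Gamma/C$. In either case $\epsilon_1\ge e^{-\alpha-o(\alpha)}$, which proves Theorem 2.

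The algorithms above need an exponential amount of classical computation, a drawback they share with those of Refs. [2,3], as noted in Ref. [4]. Theorem 3 removes it, by using stages of doubling length and decoding them backwards. We use two standard facts [14]. First, shortened BCH codes of length $n$ correct $k$ errors with at most $k\lceil\log_2(n+1)\rceil$ parity checks. Second, for some $c_0>0$ and every large length, there is a binary linear code of rate at least $3/4$ that corrects a fraction $c_0$ of errors. We call these the *good* codes. Both families have polynomial-time decoders.

Put $n_j=2^j\lceil4(a+b)\rceil$ for $j=0,\dots,J$, where $n/2<n_J\le n$. Stage $j$ lasts $Kn_j$ slots, for a large constant $K$, so the total time is $O(1/C)$. Let $k_0=0$, $k_j=2^j$ for $0<j<J$, and $k_J=\lfloor c_0n/8\rfloor$. For large $n$ and $j\ge1$ we have $k_{j-1}\le k_j\le c_0n_j/4$.

For $j\ge1$ define two matrices over $\mathbb F_2$. The matrix $E_j$ encodes into the good code of length $n_j$, repeats each bit $\lfloor n/n_j\rfloor$ times, and pads with zeros to length $n$. The matrix $S_j$ is a parity-check matrix of a length-$n$ code correcting $k_j$ errors. We take a BCH code for $j<J$ and a good code for $j=J$, and add zero rows to match the input size of $E_j$.

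Every square binary matrix of size at least two is a sum of two invertible ones [15]. Write $S_jE_j=G_j^{-1}+G_j'$ in this way. Then $1+G_jS_jE_j=G_jG_j'$ is invertible, and hence so is

$$
B_j=1+E_jG_jS_j.
$$

The protocol applies $B_j^{-1}$ at the start of stage $j$. By Gaussian elimination, this takes $O(n^2)$ CNOT gates.

Let $\mu_0=2Kn_0\Gamma/C=O(\nu)$, which we may assume is small. The number of flips in stage $j$ is dominated by a Poisson variable of mean $2^j\mu_0$. So, except with probability $O(\mu_0)$, there are no flips in stage $0$ and at most $2^j$ in each later stage $j$. In the last stage, the sign of $R_r$ gives each unflipped bit with error probability at most $e^{-K/2}$. For large $K$, these signs give the string at the start of stage $J$ with at most $k_J$ errors, except with probability $e^{-n}$.

Suppose we hold a string $v$ that differs from the string at the start of stage $j$ by a pattern $\Delta$ of weight at most $k_j$. Then $B_jv$ differs from the string at the end of stage $j-1$ by $\Delta+E_jG_jS_j\Delta$. Multiply the record of stage $j-1$ by the signs of $B_jv$, and sum over each repetition block.

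At most $2k_j\le c_0n_j/2$ blocks meet $\Delta$ or contain a flip. Each other block independently gives the corresponding bit of the codeword for $G_jS_j\Delta$, with error probability at most $e^{-K/4}$. For large $K$, at most $c_0n_j/2$ of them are wrong, except with probability $e^{-n_j}$. We then decode $S_j\Delta$, and from it $\Delta$. This gives the exact string at the end of stage $j-1$, which serves as the next $v$. The last step returns $x$. The total error is $O(\mu_0+e^{-n_0})=O(\nu)$, which proves Theorem 3.

In summary, we have found the optimal readout error of a large, slowly relaxing register under ideal unitary feedback, without ancillas. The information gathered early in the measurement provides the redundancy that protects the rest of it. This allows registers of up to $\exp[(1-o(1))C/\Gamma]$ qubits to be read, and no unitary feedback can raise that exponent. Our results are asymptotic, and they rely on gates that are fast and free of error. How much of the gain survives with gates of finite speed and fidelity remains open.

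---

[1] K. Jacobs, Phys. Rev. A **67**, 030301(R) (2003); J. Combes and K. Jacobs, Phys. Rev. Lett. **96**, 010504 (2006).

[2] J. Combes, H. M. Wiseman and K. Jacobs, Phys. Rev. Lett. **100**, 160503 (2008); arXiv:0712.3620.

[3] J. Combes, A. Denney and H. M. Wiseman, arXiv:1410.8203.

[4] A. Tilloy, arXiv:1511.06555.

[5] J. Gambetta, W. A. Braff, A. Wallraff, S. M. Girvin and R. J. Schoelkopf, Phys. Rev. A **76**, 012325 (2007).

[6] J. M. Günther *et al.*, Quantum Sci. Technol. **7**, 015009 (2021); R. Hicks, B. Kobrin, C. W. Bauer and B. Nachman, Phys. Rev. A **105**, 012419 (2022).

[7] C. Corlett *et al.*, arXiv:2407.17342; J. Byrne, N. Linden and P. Skrzypczyk, arXiv:2606.21283.

[8] M. Ippoliti and V. Khemani, arXiv:2307.15011; H. Singh, R. Vasseur, A. C. Potter and S. Gopalakrishnan, arXiv:2503.10308.

[9] H. M. Wiseman and G. J. Milburn, *Quantum Measurement and Control* (Cambridge University Press, 2010); K. Jacobs and D. A. Steck, Contemp. Phys. **47**, 279 (2006).

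[10] L. J. Schulman and U. V. Vazirani, in *Proc. 31st ACM Symposium on Theory of Computing* (1999), p. 322.

[11] L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes* (Wiley, 1967).

[12] R. M. Fano, IEEE Trans. Inf. Theory **9**, 64 (1963); A. J. Viterbi, IEEE Trans. Inf. Theory **13**, 260 (1967).

[13] P. Raghavendra and N. Tan, in *Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms* (2012), p. 373; F. G. S. L. Brandão and A. W. Harrow, Commun. Math. Phys. **342**, 47 (2016); F. G. S. L. Brandão, M. Piani and P. Horodecki, Nat. Commun. **6**, 7908 (2015).

[14] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes* (North-Holland, 1977); J. Justesen, IEEE Trans. Inf. Theory **18**, 652 (1972).

[15] D. Zelinsky, Proc. Amer. Math. Soc. **5**, 627 (1954).
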